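# MetaGrad in Two Lemmas: A Short Proof of the Full Matrix Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Van Erven, Koolen and Van der Hoeven (2021), the regret bound for the full matrix version of MetaGrad. The algorithm is unchanged, no assumption is added, and the constants improve slightly. The proof starts from the observation that a learning rate $\eta$ is active exactly when $1/(2\eta)$ lies between the maximum and the sum of the past gradient sizes. It follows that no expert survives two resets of the controller. We can therefore replace the epoch-by-epoch regret analysis by a counting argument that does not involve the losses. The rest is one telescoping inequality. As a by-product, we show that a different starting weight for new experts makes the resets unnecessary.

## 1 Introduction

In *online convex optimization* a learner chooses parameters $w_1,\dots,w_T\in\mathbb R^d$ one at a time. After each choice it suffers a convex loss $f_t(w_t)$ and sees a subgradient $g_t$ of $f_t$ at $w_t$. Its *regret* against a comparator $u$ satisfies

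$$
\sum_{t=1}^T \big(f_t(w_t)-f_t(u)\big)\;\le\;\tilde R_T^u:=\sum_{t=1}^T (w_t-u)^\top g_t .
$$

How small the regret can be depends on properties of the losses that the learner rarely knows in advance. MetaGrad (Van Erven and Koolen, 2016; Van Erven et al., 2021) adapts to them by running one expert per learning rate and letting a controller mix the experts. For bounded domains and gradients it guarantees both $\tilde R_T^u=O(\sqrt{T\ln\ln T})$ and

$$
\tilde R_T^u=O\Big(\sqrt{V_T^u\,d\ln T}+d\ln T\Big),\qquad V_T^u:=\sum_{t=1}^T\big((w_t-u)^\top g_t\big)^2 .
$$

The second bound gives fast rates for exp-concave losses, for a fixed convex loss, and for stochastic losses under a Bernstein condition.

The main theorem of Van Erven et al. (2021) gives explicit forms of both bounds for a learner that knows neither the horizon nor the size of the gradients, on domains that may be unbounded and vary over time. This generality accounts for most of the original proof. Experts are started and stopped during the run, and the controller occasionally resets its weights. The analysis therefore applies a sleeping experts theorem within epochs, treats the distant past separately, and distinguishes cases by the number of epochs. Altogether it uses twelve auxiliary statements and two imported regret bounds.

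We prove the theorem from two lemmas and import no regret bound. The first lemma says that the updates multiply the weight of a surviving expert by a total factor of at most $\lceil 2\log_2T\rceil^2$, whatever the losses are. It is the only place where resets appear. The second lemma concerns a single round, and charges the regret in that round to the growth of this weight and of an explicit potential.

### 1.1 Related Work

The closest work is the original proof, and we know of no other argument for the full theorem. Shorter analyses exist when a gradient bound and the horizon are supplied to the algorithm (Van Erven and Koolen, 2016; Sakaue et al., 2025, Appendix B). For the adaptive case, Sakaue et al. refer back to the original.

The restart rule and the accounting over the last two epochs come from Mhammedi et al. (2019), and gradient clipping comes from Cutkosky (2019). Similar accounting appears, for a different algorithm, in the recent preprint arXiv:2612.49342. Our Lemma 1 draws essentially the same two estimates from the reset rule as Van Erven et al. do. The difference is that we use one to bound the weights directly, and the other to show that the relevant expert has no distant past.

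The calculations in Lemma 2 are standard. The combination of a tilted average with the prod bound of Cesa-Bianchi et al. (2007) follows Koolen and Van Erven (2015). Completing the square and telescoping a log-determinant is the usual treatment of online ridge regression and Online Newton Step (Azoury and Warmuth, 2001; Vovk, 2001; Hazan et al., 2007; Van der Hoeven et al., 2018).

### 1.2 Outline

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proof and compares it with the original. Section 5, which the proof does not need, removes the resets. Section 6 concludes.

## 2 Setup

In round $t$ the learner is shown a closed convex set $\mathcal W_t\subseteq\mathbb R^d$ containing $0$, and plays $w_t\in\mathcal W_t$. It then receives $g_t$ and a finite number

$$
b_t\ge\sup_{w\in\mathcal W_t}|(w-w_t)^\top g_t| .
$$

Define

$$
B_t=\max_{s\le t}b_s,\qquad S_t=\sum_{s\le t}b_s,\qquad \theta_t=\frac{B_{t-1}}{B_t},\qquad F_T=\sum_{t=1}^Tg_tg_t^\top,
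$$

with $B_0=S_0=0$ and $0/0=0$. As in the original theorem, $B_T>0$. We will twice use the identity behind Cutkosky's clipping argument:

$$
(1-\theta_t)\,b_t=B_t-B_{t-1}. \tag{1}
$$

It holds because either $B_t=B_{t-1}$ and both sides vanish, or $b_t=B_t>0$.

We write $\|v\|_A^2=v^\top Av$ and $\lceil z\rceil_+=\max\{\lceil z\rceil,1\}$.

## 3 Full Matrix Version of the MetaGrad Algorithm

This section restates MetaGrad Full (Van Erven et al., 2021, Algorithms 1 and 2). It has one parameter $\sigma>0$. Each learning rate $\eta$ in the grid $\mathcal G=\{2^i: i\in\mathbb Z\}$ has a surrogate loss

$$
\ell_t^\eta(v)=\eta(v-w_t)^\top g_t+\big(\eta(v-w_t)^\top g_t\big)^2 .
$$

The clipped surrogate loss $\bar\ell_t^\eta$ is the same expression with $\theta_tg_t$ in place of $g_t$.

### 3.1 Controller

The rates that are active in round $t$ are

$$
\mathcal A_t=\Big\{\eta\in\mathcal G:\ B_{t-1}\le\frac1{2\eta}<\sum_{s<t}\theta_sb_s+B_{t-1}\Big\}.
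$$

In the following steps, sums over $\gamma$ range over $\mathcal A_t$.

1. **Start.** Every newly active $\eta$ gets weight $p_t(\eta)=1$.

2. **Predict.** If $\mathcal A_t$ is empty, play $w_t=0$. Otherwise collect the experts' predictions $w_t^\gamma$ and play
$$
w_t=\frac{\sum_\gamma p_t(\gamma)\,\gamma\,w_t^\gamma}{\sum_\gamma p_t(\gamma)\,\gamma}. \tag{2}
$$

3. **Update.** For $\eta\in\mathcal A_t$, compute
$$
q_t(\eta)=p_t(\eta)\,e^{-\bar\ell_t^\eta(w_t^\eta)}\cdot\frac{\sum_\gamma p_t(\gamma)}{\sum_\gamma p_t(\gamma)\,e^{-\bar\ell_t^\gamma(w_t^\gamma)}}. \tag{3}
$$

4. **Reset or continue.** Let $\tau$ be the last round before $t$ that ended in a reset, or $0$ if there is none. If
$$
B_t>B_\tau\sum_{s\le t}\frac{b_s}{B_s}, \tag{4}
$$
then *reset* by setting $p_{t+1}=1$ on $\mathcal A_t$. Otherwise set $p_{t+1}=q_t$ on $\mathcal A_t$.

### 3.2 $\eta$-Experts

An expert that is first active in round $a$ starts from $\check w_a^\eta=0$ and $\Lambda_a^\eta=I/\sigma^2$. While active, it computes

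$$
\begin{aligned}
w_t^\eta&=\operatorname*{argmin}_{v\in\mathcal W_t}\|v-\check w_t^\eta\|_{\Lambda_t^\eta},\\
\Lambda_{t+1}^\eta&=\Lambda_t^\eta+2\eta^2g_tg_t^\top,\\
\check w_{t+1}^\eta&=w_t^\eta-\big(1+2\eta(w_t^\eta-w_t)^\top g_t\big)\,\eta\,(\Lambda_{t+1}^\eta)^{-1}g_t .
\end{aligned} \tag{5}
$$

Resets leave these quantities untouched.

## 4 Analysis of the Full Matrix Version of MetaGrad

Summing (1) gives $\sum_{s<t}\theta_sb_s+B_{t-1}=S_{t-1}$. So for $\eta\in\mathcal G$,

$$
\eta\in\mathcal A_t\quad\Longleftrightarrow\quad B_{t-1}\le\frac1{2\eta}<S_{t-1}. \tag{6}
$$

Fix a horizon $T$, a comparator $u\in\bigcap_{t\le T}\mathcal W_t$ and a grid point $\eta\le 1/(2B_T)$. Up to round $T$, the left inequality in (6) always holds, and the right one remains true once it is true. Hence $\eta$ is inactive before some round $a\ge2$ and active in rounds $a,\dots,T$. We put $a=T+1$ if it is not active by round $T$. Both lemmas concern the case $a\le T$.

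### 4.1 Controller Weights

**Lemma 1 (Weight Growth).** *With $N=\lceil2\log_2T\rceil_+$,*

$$
\prod_{t=a}^T\frac{q_t(\eta)}{p_t(\eta)}\le N^2 .
$$

*Proof. No weight exceeds $N$.* Take $a\le t\le T$ and let $\tau$ be as in Step 4. Either $t-1=\tau$ or test (4) failed in round $t-1$. In both cases $B_{t-1}\le TB_\tau$, so $S_{t-1}\le T^2B_\tau$. By (6), every $\gamma$ that is active in one of the rounds $\tau+1,\dots,t$ satisfies

$$
B_\tau\le \frac1{2\gamma}<T^2B_\tau,
$$

and at most $N$ grid points do so. Each of them enters these rounds with weight $1$, and (3) preserves the total weight. Therefore $q_t(\eta)\le N$.

*The expert sees at most one reset.* If two consecutive resets occurred in rounds $\tau<t$ within $[a,T]$, then (4) and (6) would give the contradiction

$$
B_T\ge B_t>\sum_{s\le\tau}\frac{B_\tau}{B_s}\,b_s\ge S_\tau\ge S_{a-1}>\frac1{2\eta}\ge B_T .
$$

Finally, $p_t(\eta)$ equals $1$ in round $a$ and just after a reset, and equals $q_{t-1}(\eta)$ otherwise. So the product telescopes to at most two factors $q_t(\eta)$, each at most $N$. ∎

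### 4.2 A Single Round

We drop the superscript $\eta$ from $\ell_t$, $\Lambda_t$ and $\check w_t$, and define the potential

$$
\Phi_t=\eta B_{t-1}+\ln\det\Lambda_t-\tfrac12\|u-\check w_t\|_{\Lambda_t}^2 .
$$

**Lemma 2 (One Round).** *For $a\le t\le T$,*

$$
-\ell_t(u)\le\ln\frac{q_t(\eta)}{p_t(\eta)}+\Phi_{t+1}-\Phi_t .
$$

*Proof.* For $\gamma\in\mathcal A_t$ let $x_\gamma=\gamma(w_t-w_t^\gamma)^\top g_t$. Then $\sum_\gamma p_t(\gamma)x_\gamma=0$ by (2), and $|\theta_tx_\gamma|\le\gamma B_{t-1}\le\frac12$ by (6). For $y\ge-\frac12$ we have the prod bound $e^{y-y^2}\le1+y$, because $\ln(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Thus

$$
\sum_\gamma p_t(\gamma)e^{-\bar\ell_t^\gamma(w_t^\gamma)}\le\sum_\gamma p_t(\gamma)(1+\theta_tx_\gamma)=\sum_\gamma p_t(\gamma),
$$

and the fraction in (3) is at least $1$. Write $x=x_\eta$, so that $|x|\le\eta b_t\le\frac12$. Using (1),

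$$
\ln\frac{q_t(\eta)}{p_t(\eta)}\ge\theta_tx-\theta_t^2x^2\ge x-x^2-(1-\theta_t)\eta b_t=-\ell_t(w_t^\eta)-\eta(B_t-B_{t-1}). \tag{7}
$$

Next consider the quadratic $J(v)=\ell_t(v)+\frac12\|v-w_t^\eta\|_{\Lambda_t}^2$. Its Hessian is $\Lambda_{t+1}$, and its gradient at $w_t^\eta$ is $(1-2x)\eta g_t$. By (5) its minimizer is $\check w_{t+1}$, so $J(v)=\frac12\|v-\check w_{t+1}\|_{\Lambda_{t+1}}^2+\text{const}$. Evaluating $J(w_t^\eta)-J(u)$ in both forms gives

$$
\ell_t(w_t^\eta)-\ell_t(u)=\tfrac12\|u-w_t^\eta\|_{\Lambda_t}^2-\tfrac12\|u-\check w_{t+1}\|_{\Lambda_{t+1}}^2+\tfrac12(1-2x)^2\eta^2g_t^\top\Lambda_{t+1}^{-1}g_t . \tag{8}
$$

Projection onto $\mathcal W_t$ does not increase the distance to $u$, so the first term on the right is at most $\frac12\|u-\check w_t\|_{\Lambda_t}^2$. Since $|x|\le\frac12$, the last term is at most

$$
2\eta^2g_t^\top\Lambda_{t+1}^{-1}g_t=1-\frac{\det\Lambda_t}{\det\Lambda_{t+1}}\le\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t},
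$$

where we used $\det(A-zz^\top)=(1-z^\top A^{-1}z)\det A$. Substituting these two bounds in (8) and combining with (7) proves the lemma. ∎

### 4.3 Composition

**Theorem 3 (MetaGrad Full Regret Bound).** *Let $k=\operatorname{rk}(F_T)$ and*

$$
Z_T'=2\ln\lceil2\log_2T\rceil_++\frac12,\qquad Z_T=k\ln\Big(1+\frac{\sigma^2\sum_{t=1}^T\|g_t\|_2^2}{2B_T^2\,k}\Big)+Z_T' .
$$

*For every $u\in\bigcap_{t=1}^T\mathcal W_t$, MetaGrad Full satisfies*

$$
\tilde R_T^u\le\frac3{\sqrt2}\sqrt{XY}+4B_TY+B_T \tag{9}
$$

*simultaneously for the two choices*

$$
\begin{aligned}
&\text{(i)} && X=V_T^u, && Y=\frac{\|u\|_2^2}{2\sigma^2}+Z_T,\\
&\text{(ii)} && X=V_T^u+2\sigma^2\sum_{t=1}^T\|g_t\|_2^2, && Y=\frac{\|u\|_2^2}{2\sigma^2}+Z_T' .
\end{aligned}
$$

The theorem of Van Erven et al. (2021), numbered 7 in the journal version, is this statement with the larger right-hand side $\frac52\sqrt{XY}+5B_TY+2B_T$.

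*Proof.* If $k=0$, then $\tilde R_T^u=0$, so assume $k\ge1$. Since $\eta$ is inactive in round $a-1$, (6) gives $\eta S_{a-2}\le\frac12$. Hence

$$
-\sum_{t<a}\ell_t(u)\le\eta S_{a-1}\le\tfrac12+\eta B_{a-1}.
$$

If $a\le T$, we sum Lemma 2 over the remaining rounds and apply Lemma 1:

$$
-\sum_{t=a}^T\ell_t(u)\le2\ln N+\eta(B_T-B_{a-1})+\frac{\|u\|_2^2}{2\sigma^2}+\ln\det(\sigma^2\Lambda_{T+1}).
$$

Now $\sigma^2\Lambda_{T+1}\preceq I+2\eta^2\sigma^2F_T$, and the latter matrix has $k$ eigenvalues different from $1$. We bound their product by the AM–GM inequality and add the two displays, to obtain

$$
\eta\tilde R_T^u-\eta^2V_T^u\le\frac{\|u\|_2^2}{2\sigma^2}+Z_T'+\eta B_T+k\ln\Big(1+\frac{2\eta^2\sigma^2\sum_t\|g_t\|_2^2}{k}\Big).
$$

For $a=T+1$ this follows from the first display alone. In the last term, use $\eta\le1/(2B_T)$ for (i) and $\ln(1+y)\le y$ for (ii). Either way,

$$
\tilde R_T^u\le\eta X+\frac Y\eta+B_T\qquad\text{for all }\eta\in\mathcal G\text{ with }\frac1\eta\ge2B_T .
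$$

Let $c=2B_T+\sqrt{X/(2Y)}$ and choose the grid point with $1/\eta\in[c,2c)$. We have $X/c\le\sqrt{2XY}$ and $cY=\frac12\sqrt{2XY}+2B_TY$. By convexity of $\lambda\mapsto X/\lambda+\lambda Y$,

$$
\eta X+\frac Y\eta\le\max\Big\{\frac Xc+cY,\ \frac X{2c}+2cY\Big\}\le\frac32\sqrt{2XY}+4B_TY,
$$

which gives (9). ∎

### 4.4 Comparison with the Original Proof

The main saving is in the controller, to which the original proof devotes seven of its twelve auxiliary statements. Three of its components are no longer needed.

- **The sleeping experts theorem.** The original applies the regret bound of Freund et al. (1997) within each epoch, with an improper prior that is renormalized in hindsight. Lemma 1 needs only that (3) preserves the total weight.
- **The distant past.** The original bounds the controller's regret against the $\eta$-expert before the last two epochs, at a final cost of $B_T$. By (6), the expert has not yet started in any of those rounds, so that sum is empty. This is why $2B_T$ becomes $B_T$.
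- **The cases of one, two, or more epochs.** The single product in Lemma 1 covers all of them.

Clipping, the early rounds and the experts are handled by the same ideas as before, with (8) in place of a citation to Hazan et al. (2007). The other two constants improve because of the choice of $c$, which also avoids the case distinction in tuning $\eta$.

## 5 An Extension without Resets

The proof of Theorem 3 uses Steps 1 and 4 of the controller only through Lemma 1. We may therefore replace them by any rule that limits the growth of the weights. Consider the following one.

> Never reset. Set $p_{t+1}=q_t$ on $\mathcal A_t\cap\mathcal A_{t+1}$. Give each newly active rate the average of these weights, or weight $1$ if there are none.

Tying a newcomer's weight to the current total is a familiar device for growing sets of experts (Hazan and Seshadhri, 2009; Mourtada and Maillard, 2017). Adaptation to the gradient size without restarts is known for other algorithms and guarantees (Jacobsen and Cutkosky, 2022; Xie et al., 2024; Asgari, 2026).

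**Theorem 4 (No Resets).** *With this rule, Theorem 3 holds with $\lceil\log_2T\rceil_+$ in place of $\lceil2\log_2T\rceil_+$.*

*Proof.* It suffices to prove Lemma 1 with $N=\lceil\log_2T\rceil_+$. By (6) and $S_{t-1}\le TB_{t-1}$, we have $|\mathcal A_t|\le N$ for $t\le T$. Let $\pi_t$ and $\pi_t'$ be the fractions of the total active weight that $\eta$ holds under $p_t$ and $q_t$. Then $q_t(\eta)/p_t(\eta)=\pi_t'/\pi_t$ and $\pi_a=1/|\mathcal A_a|$.

Let $n_t$ count the rates $\gamma\le\eta$ in $\mathcal A_t$, and take $a\le t<T$. By (6), all these rates stay active in round $t+1$, and every newcomer is smaller than $\eta$. So if $n$ rates stay and $j$ are new, then $n\ge n_t$ and $n_{t+1}=n_t+j$. Dropping other experts can only raise the fraction held by $\eta$, and adding the newcomers multiplies it by $n/(n+j)\ge n_t/n_{t+1}$. Therefore

$$
\prod_{t=a}^T\frac{q_t(\eta)}{p_t(\eta)}=\frac{\pi_T'}{\pi_a}\prod_{t=a}^{T-1}\frac{\pi_t'}{\pi_{t+1}}\le|\mathcal A_a|\,\frac{n_T}{n_a}\le N^2 . \qquad ∎
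$$

## 6 Conclusion and Possible Extensions

Once the active set is written as (6), the regret bound for MetaGrad Full follows from a count of grid points and one inequality per round. The coordinatewise version of MetaGrad runs a copy of the full algorithm in each dimension, so Theorems 3 and 4 carry over to it by summation. Lemma 1 and inequality (7) require nothing of the experts except that they predict in $\mathcal W_t$. They therefore also apply to the sketched version, where the analysis of the experts starting from (8) would have to account for the sketching error.
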